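# Isoperimetry Without Growth: Near-Optimal Regret for Posterior Sampling from the Shape of the Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Jorge, Dimitrakakis and Basu obtain $\sqrt T$ Bayesian regret for posterior sampling RL (PSRL) and its Langevin version (LaPSRL) when the log-Sobolev constants of the posteriors grow linearly with the data. Such growth means that every direction of the parameter is learned at full speed, which already fails in a two-armed bandit. We remove the growth assumption. Suppose that each posterior on $\mathbb R^D$, rescaled to have identity covariance, has Poincaré constant at most $\psi$ and smoothness at most $\beta$. Then PSRL has regret $\widetilde O(D\sqrt{\psi\beta HT})$ over $T$ steps with horizon $H$. No linear structure, eluder dimension bound or Lipschitz value function is assumed. Lower bounds show that the dependence on $D$, $\beta$, $H$ and $T$ is optimal up to logarithms. When linear growth does hold, we prove that the regret in smooth models is logarithmic. Finally, a preconditioned LaPSRL attains $\sqrt T$ regret without growth, and at fixed horizon it reduces the gradient complexity from $\widetilde O(T^{5/2})$ to $\widetilde O(T^{3/2})$.

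## 1 Introduction

Regret bounds in Reinforcement Learning (RL) usually rest on the form of the model: tabular, linear, kernelised, or of small eluder dimension. Guarantees for Langevin samplers rest on the shape of the target distribution: isoperimetry and smoothness. An algorithm that combines the two is normally justified by both sets of assumptions. *We show that the assumptions made for the sampler already control exploration.*

**Isoperimetry.** Jorge, Dimitrakakis and Basu (2024), henceforth JDB, proposed to analyse RL through the log-Sobolev inequality (LSI). If the posterior in episode $l$ has LSI constant $\alpha_l$, their main regret bound scales as $H\sum_l\alpha_l^{-1/2}$. This is of order $\sqrt T$ when $\alpha_l$ grows linearly. They leave the $\sqrt T$ rate for general log-Sobolev posteriors open.

The difficulty is that $\alpha_l$ is governed by the *least* explored direction. Consider two arms with observations $\mathcal N(\theta_a,1)$ and a standard Gaussian prior. After $N_1$ and $N_2$ pulls, the LSI constant is $1+\min(N_1,N_2)$. It grows linearly only if the worse arm is pulled linearly often.

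**Table 1.** Bayesian regret under isoperimetric assumptions, for bounded rewards. There are $\tau=T/H$ episodes, $d$ is the state dimension and $\kappa$ is a condition number. The JDB rows are as stated by them, without Lipschitz constants (see also Remark 2).

| Result | Regret | Assumption | Gradient complexity |
|---|---|---|---|
| PSRL (JDB) | $\widetilde O(\sqrt{dHT})$ | LSI, linear growth, Lipschitz values | – |
| LaPSRL (JDB) | $\widetilde O(\sqrt{dHT})$ | the same, and smoothness | $\widetilde O(\tau T+\tau T^{3/2}/\sqrt d)$ |
| **PSRL (Theorem 2)** | $\widetilde O(D\sqrt{\psi\beta HT})$ | Poincaré, smoothness, **no growth** | – |
| **PSRL (Theorem 3)** | $O(\kappa DH\log T)$ | LSI, smoothness, linear growth | – |
| **LaPSRL (Theorem 4)** | $\widetilde O(\kappa D\sqrt{HT})$ | LSI, smoothness, **no growth** | $\widetilde O(\kappa DT\sqrt\tau)$ |
| **Lower bound (Theorem 5)** | $\widetilde\Omega(D\sqrt{\beta HT})$ | $\psi=O(1)$, any algorithm | – |

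**Posterior Sampling-based RL (PSRL).** PSRL plays an optimal policy of a model drawn from the posterior (Osband et al., 2013). Its $\sqrt T$ guarantees cover classes of bounded eluder dimension (Osband and Van Roy, 2014) and Gaussian process models (Flynn et al., 2026). Goo and Hong (2026) prove minimax rates for tabular and linear-mixture MDPs under arbitrary priors. Each of these results assumes a structured model class.

**Langevin Sampling-based PSRLs.** Apart from JDB, regret guarantees for Langevin methods rely on linearity or strong log-concavity (Mazumdar et al., 2020; Karbasi et al., 2023; Ishfaq et al., 2024; Kim et al., 2024). This leaves two questions.

1. *Does the shape of the posteriors, with no assumption on how fast they contract, imply $\sqrt T$ regret?*
2. *Can a Langevin-type sampler attain this regret efficiently?*

**Our contributions** answer both.

1. We prove that *PSRL has $\sqrt T$ regret whenever the posteriors are well conditioned relative to their own covariance* (Theorem 2). The key step is that a policy which is uninformative on average is uninformative about every plausible model (Theorem 1).
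2. For smooth models, we *replace $\sum_l\alpha_l^{-1/2}$ by $\sum_l\alpha_l^{-1}$* (Theorem 3). Linear growth then gives logarithmic regret.
3. We give *a version of LaPSRL that needs no growth* and draws only $O(\sqrt\tau)$ samples (Theorem 4).
4. We prove *matching lower bounds*, which also show that isoperimetry without conditioning is insufficient (Theorem 5).

## 2 Problem Setup & Background

**Notations.** $C$ denotes universal constants, and $\widetilde O$ hides logarithms of the problem parameters. The Hellinger distance $\mathrm{Hel}(P,Q)=\|\sqrt p-\sqrt q\|_2$ satisfies $\mathrm{Hel}^2\le\mathrm{KL}$. For a law $\mu$ on $\mathbb R^D$ we write $e^{-U}$ for its density, $m$ for its mean and $\Sigma$ for its covariance. We put $|\theta|_\mu=|\Sigma^{-1/2}(\theta-m)|$. The law is *isotropic* if $m=0$ and $\Sigma=I$.

**Problem Formulation: Episodic RL.** Each $\theta\in\mathbb R^D$ specifies an MDP with horizon $H$, general state and action spaces, and a known initial distribution. The observed reward and next state $x$ have a positive density $\mathcal L_h(x\mid s,a,\theta)$. The reference measure may depend on $(h,s,a)$ but not on $\theta$.

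A policy $\pi$ induces a law $P^\pi_\theta$ on episodes. The return is $G$, and the value is $V^\pi_\theta=\mathbb E_{P_\theta^\pi}G$. We fix a measurable choice of optimal policies $\pi_\theta$, with values $V^*_\theta$.

**Assumption 1 (Returns).** $\mathbb E_{P^\pi_\theta}G^2\le B^2$ for all $\theta$ and $\pi$.

If the rewards have bounded means and variances, then $B=O(H)$.

**Background: Bayesian RL.** The true parameter $\theta^*$ is drawn from a prior with positive density $p_0$ and total variance $D\sigma_0^2<\infty$. All densities are $C^2$ in $\theta$. The posterior before episode $l$ is $\mu_l$. For $T=\tau H$, a learning rule that plays $\pi_1,\pi_2,\dots$ has Bayesian regret
$$\mathrm{BR}(T)=\mathbb E\sum_{l=1}^\tau\big(V^*_{\theta^*}-V^{\pi_l}_{\theta^*}\big).$$
We write $\mathcal I$ for the mutual information between $\theta^*$ and the history of the $\tau$ episodes.

> **Algorithm 1: PSRL with batch size $b$** (standard PSRL is $b=1$).
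> For $j=1,2,\dots$, draw $\theta_j$ from the current posterior, play $\pi_{\theta_j}$ for $b$ episodes, and update the posterior.

**Background: Isoperimetry and Sampling.** The next assumption is the smoothness assumption of JDB, up to a constant factor.

**Assumption 2 ($L$-smoothness).** $\|\nabla^2\log p_0\|\le L$ and $\|\nabla_\theta^2\log\mathcal L_h\|\le L$ everywhere.

A law $\mu$ satisfies *LSI with constant $\alpha$* if $\mathrm{Ent}_\mu(g^2)\le\frac2\alpha\mathbb E_\mu|\nabla g|^2$ for all Lipschitz $g$. It has *Poincaré constant* at most $\psi$ if $\mathrm{Var}_\mu g\le\psi\,\mathbb E_\mu|\nabla g|^2$ for all such $g$. We use the following known facts. The first three are standard; see Bakry et al. (2014) for the functional inequalities.

- **(F1)** LSI with constant $\alpha$ implies Poincaré constant at most $1/\alpha$. It also gives $\mathbb E_\mu e^{v\cdot(\theta-m)}\le e^{|v|^2/2\alpha}$ and $W_2^2(\nu,\mu)\le\frac2\alpha\mathrm{KL}(\nu\|\mu)$. It holds if $\nabla^2U\succeq\alpha I$ (Bakry–Émery). Adding a function of oscillation $\omega$ to $U$ preserves it with constant $e^{-\omega}\alpha$ (Holley–Stroock).
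- **(F2)** If the Poincaré constant is at most $\psi$ and $g$ is 1-Lipschitz, then $\mu(g>\mathbb E_\mu g+t)\le3e^{-t/\sqrt\psi}$.
- **(F3)** If $\nabla^2U\preceq M$ everywhere, then $\mathbb E_\mu\nabla U\nabla U^\top\preceq M$ and $\Sigma\succeq M^{-1}$ (Cramér–Rao). If $\nabla^2U\succ0$, then $\Sigma\preceq\mathbb E_\mu(\nabla^2U)^{-1}$ (Brascamp–Lieb).
- **(F4)** Isotropic log-concave laws have Poincaré constant at most a universal $C_{\rm KLS}$ (see Bizeul et al., 2026; Balasubramanian and Kasiviswanathan, 2026). We use this only in examples, where the $O(\log D)$ bound of Klartag (2023) suffices up to logarithms.
- **(F5)** There is a universal $c_0$ with the following property. If $\mathbb Ee^{v\cdot X}\le e^{|v|^2/2}$ for all $v$, then $\mathbb Ef(X)\le\mathbb Ef(c_0\xi)$ for every convex $f$, where $\xi\sim\mathcal N(0,I)$ (van Handel, 2025, Theorem 1.1).

## 3 PSRL for Exact Posteriors

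We measure each posterior in its own units. For $\psi,\beta\ge1$, put
$$r=\sqrt D+\sqrt\psi\log(3\tau),\qquad R=2r+9\sqrt D.$$

**Definition 1.** A law $\mu$ is *$(\psi,\beta)$-regular* if both conditions below hold.

- **(P)** $\mathrm{Var}_\mu g\le\psi\,\mathbb E_\mu[\nabla g^\top\Sigma\nabla g]$ for all Lipschitz $g$.
- **(S)** $\nabla^2U(\theta)\preceq\beta\Sigma^{-1}$ whenever $|\theta|_\mu\le R$.

Regularity is invariant under invertible affine maps, so it says nothing about the size of $\Sigma$. Every Gaussian is $(1,1)$-regular. Condition (S) is local and one-sided, and $U$ need not be convex.

**Assumption 3 (Regular posteriors).** Under any learning rule, with probability at least $1-\delta$, the posteriors $\mu_1,\dots,\mu_{2\tau+1}$ are all $(\psi,\beta)$-regular.

The proof uses this only for rules that follow PSRL for some time and then repeat the last policy.

**Bounding Regret of PSRL.** The argument has three steps, of which the first two are standard.

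*Step 1.* Given the past, the sample $\theta_j$ has the same law as $\theta^*$. The expected regret of an episode with $\pi=\pi_{\theta_j}$ is therefore $\mathbb E[V^\pi_{\theta_j}-V^\pi_{\theta^*}]$ (Osband et al., 2013).

*Step 2.* Writing $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ and applying Cauchy–Schwarz gives
$$|V^\pi_\theta-V^\pi_{\theta'}|\le2B\,\mathrm{Hel}(P^\pi_\theta,P^\pi_{\theta'}).\tag{1}$$

*Step 3.* Following Russo and Van Roy (2016), we compare this distance with the information gained by $\pi$. The obstacle is that $\pi$ was chosen for $\theta_j$. It might sharply distinguish $\theta_j$ from other models while revealing almost nothing on average.

**A Generic Result: From Average to Uniform Indistinguishability.** Regularity rules this out. Imagine repeating $\pi$ for as long as the total information stays small. If $\pi$ could refute one particular model, the repetitions would dig a deep hole in the posterior at that model. By (P), the covariance cannot have shrunk much, and then (S) forbids the hole.

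**Theorem 1.** *Let $\mu$ be $(\psi,\beta)$-regular, and let $(P_\theta)$ be laws with positive densities. Draw $\theta^*\sim\mu$, then $Z_1,\dots,Z_k$ i.i.d. from $P_{\theta^*}$. Suppose that $I(\theta^*;Z_{1:k})\le1/(2048\psi)$, and that the posterior given $Z_{1:k}$ satisfies (S) with probability at least $1/2$. Then for all $\theta,\theta'$ with $|\theta|_\mu,|\theta'|_\mu\le r$,*
$$\mathrm{Hel}^2(P_\theta,P_{\theta'})\le\frac\beta k\big(32|\theta|_\mu^2+32|\theta'|_\mu^2+560D\big).$$

The proof is in Appendix B.1. The conclusion is uniform in $\theta$, so it applies to the sample that selected the policy. The repetitions occur only in the analysis.

**Near-optimal Regret without Growth.** We can now state the main result.

**Theorem 2.** *Under Assumptions 1 and 3, PSRL with a batch size $b$ dividing $\tau$ satisfies*
$$\mathrm{BR}(T)\le CB\Big(\sqrt{\psi\beta D\tau(1+\mathcal I)}+(b-1)\psi\,\mathcal I+\delta\tau\Big).$$
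*Under Assumption 2, $\mathcal I\le\frac D2\log\big(e\sigma_0^2L(T+1)\big)$. If all three assumptions hold and $\delta\le\tau^{-1/2}$, standard PSRL therefore satisfies*
$$\mathrm{BR}(T)\le CBD\sqrt{\psi\beta\,\tau\log\big(e\sigma_0^2L(T+1)\big)}.$$

Global smoothness can stand in for the Poincaré inequality.

**Corollary 1.** *Replace regularity in Assumption 3 by the single condition that $\nabla^2U\preceq\beta\Sigma^{-1}$ on all of $\mathbb R^D$. Then Theorem 2 holds with $\beta$ in place of $\psi$.*

Both proofs are in Appendix B.2.

**Remark 1 (Comparison of hypotheses).** The LaPSRL result of JDB assumes smoothness and linear growth. As in their examples, we read growth as a property of the model that holds for all data sets. These hypotheses imply Assumption 3 with $\delta=0$ (Proposition 1(a)). The two-armed example shows that the converse fails. We also drop their Lipschitz assumptions on values, mean rewards and mean transitions. Our only addition is a bounded second moment of the return, where they bound the mean reward.

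**Logarithmic Regret: Linear LSI Constants.** When the constants do grow, the regret is far below $\sqrt T$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose that the posteriors $\mu_l$ of standard PSRL satisfy LSI with deterministic constants $\alpha_l$. Then*
$$\mathrm{BR}(T)\le CB\sum_{l=1}^\tau\min\Big\{1,\frac{HLD}{\alpha_l}\Big\}.$$
*If $\alpha_l\ge cH(l-1)$ and $\kappa=L/c$, then $\mathrm{BR}(T)\le CB\big(1+\kappa D\log(e\tau)\big)$.*

No gap, margin or finiteness condition on the actions is needed. The proof is in Appendix B.3.

## 4 LaPSRL for Approximate Posteriors

The algorithm of JDB uses the known scalar $\alpha_l$ to tune its sampler. We replace this scalar by a known matrix, which need not grow.

**Assumption 4 (Preconditioner).** For every data set, the learner knows a matrix $A\succ0$ such that, in the coordinates $A^{1/2}\theta$, the posterior satisfies LSI with constant 1 and $\|\nabla^2U\|\le\kappa$.

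In these coordinates, (F1) and (F3) give $I/\kappa\preceq\Sigma\preceq I$ and Poincaré constant at most 1. Hence *Assumption 4 implies Assumption 3 with $\psi=\beta=\kappa$ and $\delta=0$*.

> **Algorithm 2: Preconditioned LaPSRL.**
> Run Algorithm 1 with $b=\lfloor\sqrt\tau\rfloor$. Draw each $\theta_j$ with the sampler of Appendix A, working in the coordinates $A^{1/2}\theta$.

The sampler is the proximal sampler of Lee et al. (2021), an unbiased proximal analogue of the Langevin algorithm.

**Gradient Complexity.** We count evaluations of the log-prior or of a single-observation log-likelihood, together with its gradient.

**Theorem 4.** *Under Assumptions 1, 2 and 4, Algorithm 2 has regret $\widetilde O(B\kappa D\sqrt\tau)$. It plans $O(\sqrt\tau)$ times, and its expected total gradient complexity is $\widetilde O(\kappa DT\sqrt\tau)$.*

The proof is in Appendix C.

## 5 Distributions with Regular Posteriors

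**Proposition 1.**

*(a) Linear growth. Let Assumption 2 hold, and suppose that every posterior based on $n$ observations satisfies LSI with a known constant $c(n+1)$. Then Assumption 4 holds with $\kappa=L/c$.*

*(b) Degenerate curvature. Let $p_0\propto e^{-|\theta|^2/2\sigma^2-\Psi}$, where $\Psi$ has oscillation $\omega$ and $\|\nabla^2\Psi\|\le\kappa_0/\sigma^2$. Suppose that each observation has a known, possibly singular, matrix $Q\succeq0$ with $Q\preceq-\nabla_\theta^2\log\mathcal L_h\preceq\kappa_0Q$. Then Assumption 4 holds with $\kappa=e^\omega(1+\kappa_0)$.*

*(c) Vanishing curvature. Fix a function $\rho\ge1$. Suppose that for each posterior there is $A\succ0$ with $A/\rho(\theta)\preceq\nabla^2U(\theta)\preceq A$ for all $\theta$. Then for all $q\ge1$ and $\delta\in(0,1)$, Assumption 3 holds with $\psi=C_{\rm KLS}$ and $\beta=\delta^{-1/q}\|\rho\|_{L^q(p_0)}$.*

The proof is in Appendix D.

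Part (b) allows multimodal priors and discontinuous value functions. It covers dynamics $s'=\Phi(s,a)\theta+\text{noise}$ with bounded features, smooth strongly log-concave noise, and any known bounded reward. In particular, it covers the two-armed example with a reward that is a bounded function of the observation.

Part (c) covers logistic observations with features of norm at most one and a Gaussian prior, by taking $\rho(\theta)=e^{|\theta|}$. For a fixed model and $\delta=1/\tau$, it gives $\beta=\tau^{o(1)}$.

## 6 Lower Bounds

**Theorem 5.** *Let $D\ge2048$, $H\ge1$ and $\tau\ge D^2$. There are models with prior $\mathcal N(0,I_D)$, rewards in $\{0,1\}$, $B=H$ and $L\le D$ that have the following properties.*

*(a) In the first model every posterior is $(1,1)$-regular, and every learning rule has $\mathrm{BR}(T)\ge BD\sqrt\tau/200$.*

*(b) Suppose also that $\tau\le e^{D/64}$. In the second model every posterior satisfies LSI with constant 1 and is $(C_{\rm KLS},\beta)$-regular, with $\beta=\Theta(\tau\log^2\tau/D^2)$. Every learning rule has*
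$$\mathrm{BR}(T)\ge\frac{B\tau}3\ge\frac{BD\sqrt{\beta\tau}}{200\log(32\tau)}.$$

Thus the exponents of $B$, $D$, $\beta$ and $\tau$ in Theorem 2 are optimal. Part (b) also shows that isoperimetry alone permits linear regret for exponentially long.

**Remark 2 (Parameter dimension).** The bound stated by JDB contains no factor depending on $D$, but one is needed. Take $H=1$ and $\tau=D^2$ in (b). The mean rewards are $\widetilde O(D^{-1/2})$-Lipschitz in $\theta$, so that bound would give $\widetilde O(\tau/\sqrt D)$. The regret is at least $\tau/3$.

Assumption 3 cannot be restricted to the posteriors that PSRL itself visits.

**Proposition 2.** *For all $D\ge1$ and $\tau\ge8$ there is a model with $H=B=L=1$ on which PSRL has $\mathrm{BR}(T)\ge\tau^{1-6/D}/640$. Yet with probability at least $1-4/\tau$, its posteriors $\mu_1,\dots,\mu_{2\tau+1}$ are all $(3,3)$-regular.*

Both proofs are in Appendix E.

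## 7 Extended Related Works

The information ratio is due to Russo and Van Roy (2016). Related measures of the cost of exploration include the decision-estimation coefficient of Foster et al. (2021), which uses the Hellinger distance, and the decoupling coefficient of Zhang (2022). These are usually bounded through the structure of the model class. Theorem 1 obtains such a bound from the shape of the posteriors, which to our knowledge is new. Its last step, conditioning on an event and tensorising relative entropy, is a classical device (Csiszár, 1984; Marton, 1986).

Kim et al. (2024) use preconditioned Langevin sampling for linear quadratic control, and Karbasi et al. (2023) study batched Langevin posterior sampling. Polylogarithmic Bayesian regret is classical for finitely many arms (Lai, 1987). Theorem 5 adapts the linear bandit instance of Rusmevichientong and Tsitsiklis (2010), and ideas from lower bounds for logistic and ridge bandits (Dong et al., 2019; Rajaraman et al., 2024).

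## 8 Discussion & Future Works

The condition number that makes preconditioned Langevin sampling efficient also bounds the cost of exploration. Growth of the LSI constant is unnecessary for $\sqrt T$ regret, and in smooth models linear growth gives logarithmic regret.

Our lower bounds have $\psi=O(1)$, so the best dependence on $\psi$ remains open. The bounds are optimal over the class of regular models, and particular families can admit better rates. Like JDB, we assume exact planning. Theorem 4 also assumes a known preconditioner, and it would be useful to learn it from samples.

## A Algorithmic Details: The Proximal Sampler

We work in the coordinates of Assumption 4. Let $\bar x$ be the prior mean, and set $\gamma=1/(2\kappa D)$ and $K_0=|\nabla U(\bar x)|^2+4\kappa D$.

Start from $x\sim\mathcal N(\bar x,I/\kappa)$ and repeat the following two steps $\lceil\gamma^{-1}\log(K_0\tau^4)\rceil$ times.

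1. Draw $y\sim\mathcal N(x,\gamma I)$.
2. Draw a new $x$ with density proportional to $e^{-F}$, where $F(x)=U(x)+|x-y|^2/2\gamma$.

Chen et al. (2022, Theorem 3) prove that, under LSI with constant 1, the law $\nu_k$ after $k$ iterations satisfies
$$\mathrm{KL}(\nu_k\|\mu)\le(1+\gamma)^{-2k}\,\mathrm{KL}(\nu_0\|\mu).\tag{2}$$

As in their work, step 2 is carried out exactly by rejection sampling. With $a=\kappa(2D-1)$, we have $aI\preceq\nabla^2F\preceq(a+2\kappa)I\preceq3aI$. Gradient descent from $y$ therefore finds a point $z$ with $|\nabla F(z)|^2\le a$ in $O(\log(e+|\nabla U(y)|^2))$ steps.

Propose $x\sim\mathcal N(z-\nabla F(z)/a,\,I/a)$, and accept it with probability $e^{-\Delta}$, where
$$\Delta=F(x)-F(z)-\nabla F(z)\cdot(x-z)-\tfrac a2|x-z|^2\in[0,\kappa|x-z|^2].$$
An accepted point has the required law. Since $\mathbb E\Delta\le\kappa(D+1)/a\le2$, the acceptance probability is at least $e^{-2}$.

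## B Regret Bounds for PSRL with Exact Posteriors

### B.1 Uniform Indistinguishability

**Lemma 1 (No holes and no spikes).** *Let $\mu$ be isotropic with density $p$, and let $\nabla^2U\preceq\beta I$ on $\{|\theta|\le R\}$, with $\beta\ge1$. If $|\theta|\le R-2\sqrt{2D}$, then*
$$e^{-\beta(2|\theta|^2+7D)}\le p(\theta)\le e^{\beta D/2}.$$
*Moreover, any density with $\nabla^2U\preceq\Lambda I$ everywhere is at most $(\Lambda/2\pi)^{D/2}$.*

*Proof.* If both points $y\pm u$ lie in the ball, Taylor's formula gives
$$p(y+u)\,p(y-u)\ge p(y)^2e^{-\beta|u|^2}.\tag{3}$$

*Upper bounds.* Take $y=\theta$. By Cauchy–Schwarz, (3), and Markov's inequality for a Gaussian,
$$1\ge\int\sqrt{p(\theta+u)p(\theta-u)}\,du\ge p(\theta)\int_{|u|^2\le2D/\beta}e^{-\beta|u|^2/2}du\ge\frac{p(\theta)}2\Big(\frac{2\pi}\beta\Big)^{D/2}.$$
Hence $p(\theta)\le\beta^{D/2}\le e^{\beta D/2}$. Under a global Hessian bound we may integrate over all $u$, which gives the last claim.

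*Lower bound.* Let $S=\{|y|^2\le2D\}$. Then $\mu(S)\ge1/2$ and $\mathrm{vol}(S)\le(4\pi e)^{D/2}$. By Cauchy–Schwarz, $\int_Sp^2\ge\frac14(4\pi e)^{-D/2}$. For $y\in S$ we have $|2y-\theta|\le R$, so (3) with $u=\theta-y$ gives
$$p(\theta)\,p(2y-\theta)\ge p(y)^2e^{-\beta(2|\theta|^2+4D)}.$$
Integrate over $y\in S$ and use $\int p(2y-\theta)\,dy=2^{-D}$. This yields $p(\theta)\ge\frac14(\pi e)^{-D/2}e^{-\beta(2|\theta|^2+4D)}$. The prefactor is at least $e^{-3D}$. ∎

**Lemma 2 (Small information preserves variance).** *Let $\mu$ be isotropic with Poincaré constant at most $\psi$, where $\psi\ge1$. If $\mu'$ has finite covariance and $\mathrm{KL}(\mu'\|\mu)\le1/(256\psi)$, then $\mathrm{Cov}(\mu')\succeq I/4$.*

*Proof.* Fix a unit vector $v$ and a real number $c$. Put $Y=|v\cdot\theta-c|$ and $M=2\sqrt\psi$. Split $Y=f+g$, with $f=\min(Y,M)$ and $g=(Y-M)_+$. Unmarked norms are in $L^2(\mu)$, so $\|Y\|\ge1$.

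We claim that $\|f\|\ge5/8$. We may suppose $\|f\|\le1$. Then $t:=\mu(Y>M)\le\|f\|^2/(4\psi)\le1/4$. The Poincaré inequality gives $\mathrm{Var}_\mu g\le\psi t$, and Cauchy–Schwarz gives $(\mathbb E_\mu g)^2\le t\|g\|^2$. Thus
$$\|g\|^2\le\frac{\psi t}{1-t}\le\frac{\|f\|^2}3.$$
It follows that $1\le\|Y\|\le(1+3^{-1/2})\|f\|$, which proves the claim.

By the triangle inequality,
$$\|Y\|_{L^2(\mu')}\ge\|f\|_{L^2(\mu')}\ge\|f\|-M\,\mathrm{Hel}(\mu,\mu')\ge\tfrac58-\tfrac18=\tfrac12.$$
Choosing $c=\mathbb E_{\mu'}[v\cdot\theta]$ finishes the proof. ∎

**Proof of Theorem 1.** By affine invariance, we may take $\mu$ isotropic. Let $p$ be its density, and let $\bar P$ be the marginal law of $Z_{1:k}$. Write $\mu'$ for the posterior, with density $p'$, mean $m'$ and covariance $\Sigma'$.

*Step 1: A good event.* Let $E$ be the event on which $\mu'$ satisfies (S) and
$$\mathrm{KL}(\mu'\|\mu)\le\frac1{256\psi},\qquad\mathbb E_{\mu'}|\theta|^2\le8D.$$
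These two quantities have expectations $I(\theta^*;Z_{1:k})$ and $D$. Markov's inequality gives $\bar P(E)\ge\frac12-\frac18-\frac18=\frac14$.

On $E$ we have $|m'|^2\le8D$ and $\det\Sigma'\le(\mathrm{tr}\,\Sigma'/D)^D\le8^D$. Lemma 2 gives $\Sigma'\succeq I/4$.

*Step 2: No plausible model is refuted on $E$.* Let $|\theta|\le r$. On $E$,
$$|\theta|_{\mu'}\le2\big(|\theta|+\sqrt{8D}\big)\le R-2\sqrt{2D},\qquad|\theta|_{\mu'}^2\le8|\theta|^2+64D.$$
Apply Lemma 1 to $\mu$ and to the isotropic image of $\mu'$:
$$p(\theta)\le e^{\beta D/2},\qquad p'(\theta)\ge8^{-D/2}e^{-\beta(16|\theta|^2+135D)}.$$
Put $K(\theta)=\beta(16|\theta|^2+140D)$. By Bayes' formula, on $E$,
$$\frac{d\bar P(\cdot\mid E)}{dP_\theta^{\otimes k}}=\frac1{\bar P(E)}\cdot\frac{p(\theta)}{p'(\theta)}\le e^{K(\theta)}.$$
Therefore $\mathrm{KL}\big(\bar P(\cdot\mid E)\,\|\,P_\theta^{\otimes k}\big)\le K(\theta)$.

*Step 3: Back to one observation.* Let $\nu$ be the average of the $k$ coordinate marginals of $\bar P(\cdot\mid E)$. It does not depend on $\theta$. Relative entropy is convex, and it is superadditive with respect to a product measure. Hence $\mathrm{KL}(\nu\|P_\theta)\le K(\theta)/k$ for every $|\theta|\le r$. Finally,
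$$\mathrm{Hel}^2(P_\theta,P_{\theta'})\le2\,\mathrm{Hel}^2(\nu,P_\theta)+2\,\mathrm{Hel}^2(\nu,P_{\theta'})\le\frac{2K(\theta)+2K(\theta')}k.\qquad∎$$

### B.2 Regret without Growth

**Proof of Theorem 2.** Put $N=\tau/b$ and $\eta=1/(2048\psi)$. For batch $j\le N$, let $\mu^{(j)}$ be the posterior from which $\theta_j$ is drawn. Let $\mathcal F_j$ be the history up to and including that draw. Given $\mathcal F_j$, we still have $\theta^*\sim\mu^{(j)}$.

Let $\iota_j$ be the mutual information between $\theta^*$ and the $b$ episodes of batch $j$, computed under the conditional law given $\mathcal F_j$. The chain rule gives $\sum_j\mathbb E\iota_j=\mathcal I$. By Step 1 of Section 3,
$$\mathrm{BR}(T)=b\sum_{j=1}^N\mathbb E\Delta_j,\qquad\Delta_j=V^{\pi_{\theta_j}}_{\theta_j}-V^{\pi_{\theta_j}}_{\theta^*}\le2B.$$

*Step 1: Irregular posteriors and distant parameters.* Consider the rule that follows PSRL until $\theta_j$ is drawn and then plays $\pi_{\theta_j}$ forever. Let $q_j$ be the conditional probability, given $\mathcal F_j$, that one of its first $2\tau+1$ posteriors is irregular. Assumption 3 gives $\mathbb Eq_j\le\delta$, so $\mathbb P(q_j>1/2)\le2\delta$.

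If $q_j\le1/2$, then $\mu^{(j)}$ is regular, since it is $\mathcal F_j$-measurable. Given the history before the draw, $\theta_j$ and $\theta^*$ both have law $\mu^{(j)}$. When this law is regular, (F2) shows that each of $|\theta_j|_{\mu^{(j)}}$ and $|\theta^*|_{\mu^{(j)}}$ exceeds $r$ with probability at most $1/\tau$.

Together, these exceptional events contribute at most $4B\delta\tau+4B$ to the regret.

*Step 2: Informative batches.* By Markov's inequality, the events $\{\iota_j>\eta\}$ contribute at most $2B\min(\tau,b\mathcal I/\eta)$. For $b=1$ this is at most $2B\sqrt{\tau\mathcal I/\eta}$. For $b\ge2$ it is at most $4B(b-1)\mathcal I/\eta$.

*Step 3: The remaining batches.* Let $E_j$ be the event that none of the above exceptions occurs in batch $j$. When $q_j\le1/2$ and $\iota_j\le\eta$, define
$$n_j=\min\{N,\lfloor\eta/\iota_j\rfloor\}\ge1,\qquad k_j=bn_j\le\tau,$$
with $n_j=N$ if $\iota_j=0$. Then $1/k_j\le1/\tau+2\iota_j/(b\eta)$.

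Repeated batches of one policy are i.i.d. given $\theta^*$. So $k_j$ episodes of $\pi_{\theta_j}$ carry information at most $n_j\iota_j\le\eta$. The resulting posterior is regular with conditional probability at least $1/2$.

Theorem 1 thus applies, conditionally on $\mathcal F_j$, to $\mu^{(j)}$ and the laws $P_\theta^{\pi_{\theta_j}}$. Together with (1), it shows that on $E_j$,
$$\Delta_j\le2B\sqrt{\beta\big(32|\theta_j|^2_{\mu^{(j)}}+32|\theta^*|^2_{\mu^{(j)}}+560D\big)}\;\sqrt{\frac1\tau+\frac{2\iota_j}{b\eta}}.$$
Each squared norm has expectation $D$. Cauchy–Schwarz, applied to the sum and the expectation together, gives
$$b\sum_j\mathbb E[\Delta_j1_{E_j}]\le2Bb\sqrt{624\beta DN}\sqrt{\frac N\tau+\frac{2\mathcal I}{b\eta}}=2B\sqrt{624\beta D\tau\,(1+4096\psi\mathcal I)}.$$
Adding the three contributions proves the first bound.

*Step 4: Total information.* Under Assumption 2, the final posterior has $\nabla^2U\preceq L(T+1)I$. By Lemma 1, its density $p_{\tau+1}$ is at most $(L(T+1)/2\pi)^{D/2}$. The entropy of the prior is at most $\frac D2\log(2\pi e\sigma_0^2)$. Hence
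$$\mathcal I=\mathbb E\log\frac{p_{\tau+1}(\theta^*)}{p_0(\theta^*)}\le\frac D2\log\big(e\sigma_0^2L(T+1)\big).$$
By (F3), $\sigma_0^2L\ge1$, so the logarithm is at least 1. The last bound follows. ∎

**Proof of Corollary 1.** We need a replacement for Lemma 2. Let $\mu$ be isotropic with $\nabla^2U\preceq\beta I$ everywhere, and let $v$ be a unit vector. By the last claim of Lemma 1 in dimension one, the conditional density on every line parallel to $v$ is at most $\sqrt{\beta/2\pi}$. The density of $v\cdot\theta$ satisfies the same bound. Hence, for every $c$,
$$\mu\big(|v\cdot\theta-c|<1/(4\sqrt\beta)\big)\le1/4.$$
If $\mathrm{KL}(\mu'\|\mu)\le1/256$, Pinsker's inequality shows that this event has $\mu'$-probability at most $1/2$. Therefore $\mathrm{Cov}(\mu')\succeq I/(32\beta)$.

The proof of Theorem 1 now applies with $\psi=1$, $r=R=\infty$, and $8\beta K(\theta)$ in place of $K(\theta)$. The proof of Theorem 2 then applies with $\eta=1/2048$ and does not use (F2). Its leading term becomes $CB\sqrt{\beta^2D\tau(1+\mathcal I)}$. ∎

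### B.3 Regret for Posteriors with Growing LSI Constants

**Proof of Theorem 3.** Put $\lambda=HL$.

*Step 1: Values are semiconvex.* Fix $\pi$ and $\theta$. Let $\ell_\theta$ be the log-likelihood of an episode, and let $X=t\cdot\nabla\ell_\theta$ for a vector $t\ne0$. Put $\zeta^2=\lambda|t|^2$. Assumption 2 gives
$$\ell_{\theta\pm t}-\ell_\theta=\pm X+e_\pm,\qquad|e_\pm|\le\zeta^2/2.$$
Likelihood ratios have mean one under $P_\theta^\pi$. Applying this to all multiples of $t$ gives $\mathbb Ee^{vX/\zeta}\le e^{v^2/2}$ for every real $v$.

Suppose first that $\zeta\le1$. The power series of $\cosh$ gives $\cosh X-1\le\zeta^2\cosh(X/\zeta)$. Also $\mathbb E\cosh^2(X/\zeta)\le\mathbb E\cosh(2X/\zeta)\le e^2$. Hence, in $L^2(P_\theta^\pi)$,
$$\big\|e^{X+e_+}+e^{-X+e_-}-2\big\|\le2\big\|e^{\zeta^2/2}\cosh X-1\big\|\le11\zeta^2.$$
By Cauchy–Schwarz,
$$|V^\pi_{\theta+t}+V^\pi_{\theta-t}-2V^\pi_\theta|\le11B\lambda|t|^2.$$
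For $\zeta>1$ this inequality follows from $|V|\le B$.

So $f^\pi(\theta)=V^\pi_\theta+6B\lambda|\theta|^2$ is midpoint convex and locally bounded, hence convex. The supremum $\varphi(\theta)=V^*_\theta+6B\lambda|\theta|^2$ is convex too.

*Step 2: Reflection.* Let $\pi=\pi_{\theta_l}$. Since $\theta_l$ and $\theta^*$ have the same law, the expected regret of episode $l$ is $\mathbb E[f^\pi(\theta_l)-f^\pi(\theta^*)]$. By convexity,
$$f^\pi(\theta_l)-f^\pi(\theta^*)\le f^\pi(2\theta_l-\theta^*)-f^\pi(\theta_l)\le\varphi(2\theta_l-\theta^*)-\varphi(\theta_l).$$

*Step 3: Comparison with Gaussian noise.* Given the past, $\theta_l$ and $\theta^*$ are independent draws from $\mu_l$, whose mean we call $m_l$. By (F1), $2\theta_l-\theta^*-m_l$ is centred and sub-Gaussian with variance proxy $5/\alpha_l$.

Put $s^2=5c_0^2/\alpha_l$, and let $\xi$ be an independent standard Gaussian vector. Applying (F5) and then Jensen's inequality, both conditionally on the past, gives
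$$\mathbb E\varphi(2\theta_l-\theta^*)\le\mathbb E\varphi(m_l+s\xi)\le\mathbb E\varphi(\theta^*+s\xi).$$
The regret of the episode is therefore at most
$$\mathbb E[\varphi(\theta^*+s\xi)-\varphi(\theta^*)]=6B\lambda Ds^2+\mathbb E[V^*_{\theta^*+s\xi}-V^*_{\theta^*}].$$

*Step 4: Averaging over the prior.* By Jensen's inequality and Assumption 2, the density of $\theta^*+s\xi$ at $\theta$ is at least
$$\exp\mathbb E\log p_0(\theta-s\xi)\ge p_0(\theta)e^{-LDs^2/2}.$$
Its total variation distance from the prior is thus at most $LDs^2/2$. The last expectation in Step 3 is then at most $BLDs^2$.

The episode costs at most $\min\{2B,\,35c_0^2BHLD/\alpha_l\}$. Summing over $l$ completes the proof. ∎

## C Regret and Gradient Complexity for LaPSRL

**Proof of Theorem 4.** We use the notation of Appendix A.

*Step 1: Sampling error.* By LSI and smoothness,
$$\mathrm{KL}(\nu_0\|\mu)\le\tfrac12\mathbb E_{\nu_0}|\nabla U(x)-\kappa(x-\bar x)|^2\le|\nabla U(\bar x)|^2+4\kappa D=K_0.$$
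By (2), each output has relative entropy at most $\tau^{-4}$ with respect to the posterior. Its total variation error is at most $\tau^{-2}$.

*Step 2: Regret.* There are at most $\tau$ calls. We can therefore couple Algorithm 2 with exact batched PSRL so that they agree with probability at least $1-1/\tau$. Their regrets differ by at most $2B$.

The regret of each episode is nonnegative, so we may round $\tau$ up to a multiple of $b$. Theorem 2, with $\psi=\beta=\kappa$, $\delta=0$ and $\mathcal I=\widetilde O(D)$, gives regret $\widetilde O(B\kappa D\sqrt\tau)$.

*Step 3: Cost.* By (2) and (F1), every iterate satisfies $W_2^2(\nu_k,\mu)\le2K_0$. By (F3), $\mathbb E_\mu|\nabla U|^2\le\kappa D$. Hence, given the data,
$$\mathbb E|\nabla U(y)|^2\le3(\kappa D+2\kappa^2K_0+\kappa^2\gamma D)\le9\kappa^2K_0.$$
By Jensen's inequality, one call uses $O(\kappa D\log^2(\kappa K_0\tau))$ evaluations of $U$ and $\nabla U$ in conditional expectation.

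In the original coordinates, (F1) and (F3) give $A\preceq\Sigma^{-1}\preceq L(T+1)I$. Comparing $\nabla U(\bar x)$ with the gradient at the true parameter yields
$$\mathbb EK_0\le6\kappa D+2\kappa^2L(T+1)D\sigma_0^2.$$
Since $K_0\ge4$ and $\log^2$ is concave on $[e,\infty)$, a call needs $\widetilde O(\kappa D)$ evaluations in expectation. Each evaluation involves at most $T+1$ terms, and there are $O(\sqrt\tau)$ calls. ∎

## D Regularity for Different Families of Distributions

**Proof of Proposition 1.**

(a) Take $A=c(n+1)I$ and use $\|\nabla^2U\|\le L(n+1)$.

(b) Let $A_0=\sigma^{-2}I+\sum_iQ_i$, where the sum is over the observations. Then $\nabla^2(U-\Psi)\succeq A_0$ and $\pm\nabla^2U\preceq(1+\kappa_0)A_0$. By (F1), we may take $A=e^{-\omega}A_0$.

(c) Condition (P) follows from (F4). By (F3), $\Sigma\preceq(\mathbb E_{\mu_l}\rho)A^{-1}$, so $\nabla^2U\preceq(\mathbb E_{\mu_l}\rho)\Sigma^{-1}$. Under any learning rule, $(\mathbb E_{\mu_l}\rho^q)_l$ is a nonnegative martingale. Jensen's inequality and Doob's maximal inequality give
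$$\mathbb P\Big(\sup_l\mathbb E_{\mu_l}\rho>\beta\Big)\le\beta^{-q}\,\mathbb E_{p_0}\rho^q=\delta.\qquad∎$$

## E Proofs of the Lower Bounds

**Proof of Theorem 5.** Put $\varsigma=D/(1024\tau)$. In the first step of an episode, the agent chooses a unit vector $a$. It observes $Y\sim\mathcal N(\sqrt\varsigma\,a\cdot\theta,1)$ and a bit $W$. The state then records $W$, and the reward is $W$ at each of the $H$ steps. By Chebyshev's inequality, $\mathbb P(|\theta^*|\ge\sqrt D/2)\ge0.99$.

*(a)* Take $W=1\{Y>0\}$. All posteriors are Gaussian, with $\Sigma_l^{-1}=I+\varsigma\sum_{i<l}a_ia_i^\top$. The value of $a$ is $H\Phi(\sqrt\varsigma\,a\cdot\theta)$, where $\Phi$ is the normal distribution function. Since $\varsigma D\le1/1024$,
$$\mathbb E\Phi(\sqrt\varsigma|\theta^*|)-\tfrac12\ge0.49\sqrt{\varsigma D/2\pi}.$$
The inequality $1/(1+x)\ge1-x$ gives $\mathrm{tr}\,\Sigma_l\ge D-\tau\varsigma$. Therefore
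$$\mathbb E(a_l\cdot\theta^*)^2\le1+\mathbb E|m_l|^2=1+D-\mathbb E\,\mathrm{tr}\,\Sigma_l\le1+D/1024.$$
Since $\Phi(x)-\frac12\le|x|/\sqrt{2\pi}$, we obtain
$$\mathbb E\Phi(\sqrt\varsigma\,a_l\cdot\theta^*)-\tfrac12\le0.05\sqrt{\varsigma D/2\pi}.$$
The regret is at least $0.44H\tau\sqrt{\varsigma D/2\pi}\ge HD\sqrt\tau/200$.

*(b)* Put $u=2\log(32\tau)$ and $\lambda=2u/\sqrt D$. Given $(a,\theta)$, let $W$ be independent of $Y$, with
$$\mathbb P(W=1)=\big(1+e^{u-\lambda a\cdot\theta}\big)^{-1}.$$
Assumption 2 holds with $L=\max(1,\varsigma+\lambda^2/4)\le D$. For $A=I+\varsigma\sum_ia_ia_i^\top$, every posterior satisfies
$$I\preceq A\preceq\nabla^2U\preceq\beta A,\qquad\beta=1+\frac{\lambda^2}{4\varsigma}=1+\frac{1024u^2\tau}{D^2}.$$
The LSI and regularity claims follow from (F1), (F3) and (F4). The expected optimal value is at least $0.495H$.

Given a learning rule, consider a copy that receives the Gaussian observations but is always told that $W=0$. Let $a_1,\dots,a_\tau$ be the copy's actions, and let $E=\{\max_la_l\cdot\theta^*>\sqrt D/4\}$.

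Each Gaussian observation carries information at most $\varsigma/2$, so $I(\theta^*;a_{1:\tau})\le D/2048$. If the actions were independent of $\theta^*$, the event $E$ would have probability at most $\tau e^{-D/32}\le e^{-D/64}$. Data processing for the indicator of $E$ gives
$$\mathbb P(E)\le\frac{D/2048+\log2}{D/64}\le\frac1{16}.$$

An action with $a\cdot\theta^*\le\sqrt D/4$ yields $W=1$ with probability at most $e^{-u/2}=1/(32\tau)$. The rule and its copy can be coupled to agree until the first success. The probability that the rule ever succeeds is therefore at most $\frac1{16}+\frac1{32}<0.1$, and its regret is at least $H\tau/3$. The final inequality follows from $D\sqrt{\beta\tau}\le33u\tau$. ∎

**Proof of Proposition 2.** Let the prior be $\mathcal N(0,I)$, and put
$$w=\tfrac12\tau^{-3/D},\qquad\varepsilon=w^2/20,\qquad g(x)=(1-|x|^2)_+^3.$$
An action $a\in\mathbb R^D$ gives a Bernoulli reward with mean $\frac12\big(1+\varepsilon g((\theta-a)/w)\big)$. PSRL plays $a_l=\theta_l$.

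We have $|\nabla g|\le6$ and $\|\nabla^2g\|\le6$. So each log-likelihood has Hessian of norm at most $1/2$, and it is constant outside the ball of radius $w$ around its action.

Suppose that the balls around the past actions are disjoint. Then $\frac12I\preceq\nabla^2U\preceq\frac32I$, so the posterior is $(3,3)$-regular by (F1) and (F3). Its density is at most $\frac{1+\varepsilon}{1-\varepsilon}p_0\le2p_0$. Any ball of radius $t$ therefore has posterior mass at most $2t^D$.

The probability of a first overlap within $2\tau$ episodes is thus at most
$$\sum_{l\le2\tau}2(l-1)(2w)^D\le4/\tau.$$
In each episode, $|a_l-\theta^*|\ge w$ with probability at least $(1-4/\tau)(1-2w^D)\ge1/4$. The regret on this event is $\varepsilon/2$. Hence $\mathrm{BR}(T)\ge\tau\varepsilon/8=\tau^{1-6/D}/640$. ∎
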